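# The Relative Error of Modal Estimation for Ising and Potts Images

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sher showed that modal (MAP) estimation minimizes expected cost for every posterior distribution only when the cost is 0-1 or trivial. This paper determines how far that objection can be strengthened when the cost is the fraction of mislabeled pixels, averaged over the data. The image is drawn from a known nearest-neighbor ferromagnetic Potts prior with $q$ labels and no external field, on a box in $\mathbf Z^d$ with a constant background outside it. The pixels are observed independently through a common known channel. The box, temperature and channel are arbitrary.

For $q=2$ and $d\ge2$, the supremum of the relative error of the mode, over models with optimal cost at most $\rho$, is $(d/2+o(1))\rho^{1-1/d}$ as $\rho\to0$. For every other pair $(d,q)$ it is infinite. With $q\ge3$ and $d\ge2$ there are models in which the mode mislabels almost every pixel while the optimal estimate mislabels almost none.

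A restored image is usually judged by how many of its pixels are wrong. The best estimate under this cost gives each pixel its most probable label. Many algorithms instead return the most probable labeling of the whole image. Sher [Sher86] measured such a mismatch by the *relative error*, the extra cost divided by the optimal cost, and bounded it from below with specially chosen posterior distributions. In a vision problem, however, the posterior is produced by a prior and by noise, and the harmful posteriors may be rare. The question studied here is: "How much extra cost can modal estimation incur on average, when the standard image model is correct?"

## 1. Previous Work

Modal estimation with Markov random field priors was popularized by [Geman84]. For two labels the mode can be computed by a minimum cut [Greig89]. Pixelwise estimation was advocated in [Marroquin87], and [Fox01] compares the two methods by simulation. Mean-field versions are analyzed in [Nishimori99].

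Sher's lower bounds use posteriors on two or three states. One of his examples has states 0, 1, 2 with absolute difference as the cost, and gives relative error $1/2$. That example is the mechanism behind the lower bound in section 4.1. The matching upper bound shows that, to leading order, two-label images in $d\ge2$ allow nothing worse on average.

For hidden Markov chains, [Lember10] compares the two estimates numerically. [Kuljus13] bounds from below the posterior probability that the mode is right at a given site. The data-independent bounds there degenerate as the transition probabilities tend to zero.

The closest rigorous work on grids is [Globerson14], which raises the question of how much accuracy is lost by using the mode. In a different model, with noisy observations of edges, it shows that a two-stage algorithm has the optimal order of error. I know of no earlier bound on the relative error of the mode for Ising images that is uniform in temperature and noise.

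Several tools below are borrowed. Flipping a connected set of errors and filling in its holes is Peierls' argument, used in a similar way in [Globerson14]. The square root of the likelihood ratio is used as in the Bhattacharyya bound. Lemma 2 compares two boundary conditions by induction on the volume, in the spirit of Pirogov–Sinai theory [Zahradnik84].

## 2. Terminology

*Pixels* are points of $\mathbf Z^d$, and *edges* are pairs of nearest neighbors. The *window* $\Lambda$ is a finite nonempty box. A *labeling* is a map $x:\mathbf Z^d\to\{0,\dots,q-1\}$, with $q\ge2$, that vanishes outside $\Lambda$. An edge is *broken* if its ends have different labels, and $\partial x$ is the set of broken edges. The true image $X$ has the prior

$$P(X=x)\propto t^{|\partial x|},\qquad 0<t\le1. \tag{1}$$

The *channel* is a list $P_0,\dots,P_{q-1}$ of distributions on a measurable space. Given $X$, the observations $Y_i$, $i\in\Lambda$, are independent, and $Y_i$ has law $P_{X_i}$. A *model* is a choice of $\Lambda$, $t$ and the channel.

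The cost of an estimate is the fraction of $\Lambda$ on which it differs from $X$. A *modal estimate* $M=M(Y)$ maximizes the posterior probability, with any measurable rule for ties. Its expected cost is $m$. The least expected cost of any estimate is $r$. These are averages over $o\in\Lambda$ of the corresponding error probabilities $m_o$ and $r_o$ at pixel $o$.

For a finite set $U$ of pixels, $\partial U$ is the set of edges with exactly one end in $U$, and $\Gamma(U)$ is the set of their outer ends. The set $U$ is *solid* if both it and its complement are connected. When $d\ge2$, the *fill* of a finite connected set $A$ is obtained by adding the finite components of its complement. The fill is solid, and its boundary edges all belong to $\partial A$.

Two standard facts are needed.

**Fact A.** *On any finite window, $\partial X$ can be coupled to lie inside a random set that contains each edge of $\mathbf Z^d$ independently with probability $\min(1,qt)$. Also $P(X=0\text{ on }S)\ge q^{-|S|}$ for every finite $S$.*

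Both statements come from the wired random-cluster representation with edge parameter $1-t$ [Edwards88] [Grimmett06]. In it, broken edges are closed, and each edge is closed with conditional probability at most $qt$ given the others. Clusters not attached to the exterior get independent uniform labels.

**Fact B.** *Let $d\ge2$. For a constant $C$ depending on $d$, a given pixel lies in at most $C^n$ connected sets of size $n$, and in at most $C^k$ solid sets $U$ with $|\partial U|=k$. Every finite nonempty $U$ has $|U|\le|\partial U|^2$ and $|\partial U|\ge2d$. Moreover $|\partial U|\ge4d-2$ if $|U|\ge2$, and $|\partial U|\ge4d$ if $U$ is not contained in an edge.*

For the count of solid sets see [Lebowitz98] or [Babson99]. The bound on $|U|$ follows from the isoperimetric inequality. The lower bounds follow because each axis-parallel line meeting $U$ carries at least two boundary edges, and two nonadjacent pixels have $4d$ boundary edges.

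## 3. Relative Error

I apply Sher's ratio to costs averaged over the data. Define

$$\Psi_{d,q}(\rho)=\sup\Big\{\frac{m-r}{r}:\ 0<r\le\rho\Big\}, \tag{2}$$

where the supremum is over all models and all modal estimates.

**Theorem 1.** *Let $q=2$ and $d\ge2$. There is a constant $C$, depending only on $d$, such that every model and every modal estimate satisfy*

$$m-r\le\Big(\frac d2+Cr^{1/(2d)}\Big)\,r^{2-1/d}. \tag{3}$$

*The exponent $2-1/d$ and the constant $d/2$ are best possible:*

$$\Psi_{d,2}(\rho)=\Big(\frac d2+o(1)\Big)\rho^{1-1/d}\qquad(\rho\to0).$$

In the plane this gives $m\le r+(1+o(1))r^{3/2}$. Equation 3 also bounds $m/r$ by a constant at all temperatures, including the critical one.

**Theorem 2.** *Let $q\ge3$, $d\ge2$ and $\eta>0$. There is a model with $0<r\le\eta$ in which every modal estimate has $m\ge1-\eta$.*

**Theorem 3.** *Let $q\ge2$, $d=1$ and $\eta>0$. There is a model with $0<r\le\eta$ in which every modal estimate has $m\ge1-1/q-\eta$.*

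Thus, for every $\rho>0$, $\Psi_{d,q}(\rho)$ is finite exactly when $q=2$ and $d\ge2$. The channels in Theorems 2 and 3 depend on $\eta$ and carry very little information per pixel.

## 4. Two Labels

In this section $q=2$ and $d\ge2$, and a labeling is identified with its set of 1's. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. The constant $t_0<1/3$ is sufficiently small in terms of $d$. Put

$$\varepsilon=t^{2d},$$

the prior weight of an isolated 1.

Three consequences of the prior are used repeatedly. First, deleting $A$ from $X$ shows that

$$P(A\text{ is a union of components of }X)\le t^{|\partial A|}. \tag{4}$$

Second, for any set $J$ of $k$ edges, Fact A gives

$$E\,t^{-|J\cap\partial X|}\le\sum_{J'\subseteq J}t^{-|J'|}(2t)^{|J'|}=3^k. \tag{5}$$

Third, for distinct pixels $i,j$,

$$P(i\in X)\le\varepsilon+Ct^{4d-2}\le C\varepsilon,\qquad P(i,j\in X)\le Ct^{4d-2}. \tag{6}$$

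To see this, suppose the component of $X$ at $i$ has at least two pixels. Its fill $U$ has $\partial U\subseteq\partial X$ and $|\partial U|\ge4d-2$. For $t\le t_0$ this has probability at most $\sum_{k\ge4d-2}C^k(2t)^k\le Ct^{4d-2}$. Isolated pixels are covered by equation 4. For $t>t_0$, equation 6 holds by enlarging $C$.

### 4.1. The Lower Bound

Let $t\to0$, let $\Lambda$ be a cube whose side tends to infinity, and put $\lambda=1-t$. Use the following channel.

| Output | $\alpha$ | $\alpha'$ | blank |
|---|---|---|---|
| $P_1$ | $1/2$ | $1/2$ | $0$ |
| $P_0$ | $\varepsilon/(2\lambda)$ | $\varepsilon/(2t^2)$ | the remainder |

For an ordered pair $(i,j)$ of adjacent pixels in $\Lambda$, let $G_{ij}$ be the event that $Y_i=\alpha$, $Y_j=\alpha'$, and all observations on $\Gamma(\{i,j\})\cap\Lambda$ are blank. A blank certifies label 0. So on $G_{ij}$ the set $X\cap\{i,j\}$ is independent of the rest of $X$ under the posterior, and

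$$\emptyset,\quad\{i\},\quad\{i,j\},\quad\{j\}\qquad\text{have weights}\qquad1,\quad\lambda,\quad\lambda,\quad t^2.$$

The first three are almost equally likely and are spaced like Sher's states 0, 1, 2. The mode chooses $\emptyset$, although $i\in X$ has posterior probability close to $2/3$.

The extra posterior error probability at $i$ is $(2\lambda-1-t^2)P(i,j\notin X\mid Y)$. Its integral over $G_{ij}$ is

$$(2\lambda-1-t^2)\,P(G_{ij},\ i,j\notin X)=(1-o(1))\frac{\varepsilon^2}{4t^2},$$

by equation 6 and because $P_0(\text{blank})\to1$. For fixed $i$ these events are disjoint, and the extra posterior error is never negative. There are $(2d-o(1))|\Lambda|$ ordered pairs, so

$$m-r\ge\Big(\frac d2-o(1)\Big)\frac{\varepsilon^2}{t^2}=\Big(\frac d2-o(1)\Big)\varepsilon^{2-1/d}.$$

The ambiguity on $G_{ij}$ shows that $r>0$. The all-zero estimate and equation 6 give $r\le\varepsilon+Ct^{4d-2}$. Choose $t$ so that this last expression equals $\rho$. Then $\varepsilon\sim\rho$, and $\Psi_{d,2}(\rho)\ge(d/2-o(1))\rho^{1-1/d}$.

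The rest of the section proves equation 3, which gives the matching upper bound on $\Psi_{d,2}$.

### 4.2. Weights and the Optimal Cost

It suffices to treat $P_1\ll P_0$. Otherwise let $N$ be a $P_0$-null set carrying the singular part of $P_1$. For small $\eta>0$, replace $P_1$ by $(1-\eta)P_1$ and $P_0$ by $(1-\eta)P_0+\frac\eta2P_1|_N$. Put the missing mass of each on one new output.

The new channel is absolutely continuous. On old outputs outside $N$ the likelihood ratio is unchanged. On $N$ it exceeds $1/\varepsilon$, which still forces label 1 in every mode. Thus data without the new output have the same modes as before, and the same tie rule can be used for them. As $\eta\to0$ the joint law converges in total variation, so $m$ and $r$ converge and equation 3 passes to the limit.

Write $L=dP_1/dP_0$ and $L_i=L(Y_i)$, with $L_i=0$ outside $\Lambda$. Define

$$L(A)=\prod_{i\in A}L_i,\qquad w(A)=t^{|\partial A|}L(A),\qquad u_i=\varepsilon L_i.$$

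The joint density of $(X,Y)$, with respect to counting measure times $P_0^\Lambda$, is proportional to $w(X)$. The mode maximizes $w$, and $w(M)\ge w(\emptyset)=1$.

Let $E_0,E_1$ denote expectation under $P_0,P_1$, and put

$$s=E_0\min(1,\varepsilon L),\qquad\kappa=s/\varepsilon\le1.$$

Suppose all labels except that of $o$ are revealed. If the neighbors of $o$ are all 0, the least conditional error probability at $o$ is $s/(1+\varepsilon)$. Fact A and equation 6 therefore give

$$r\ge2^{-2d-1}s,\qquad r\ge(1-C\varepsilon)s. \tag{7}$$

### 4.3. Reliable Data

**Lemma 1.** *There is $c_0>0$, depending only on $d$, such that $\kappa\le c_0$ implies $m-r\le Cs^2/t^2$, for every $t\in(0,1]$.*

*Proof.* Let $Z=\{i:u_i>1\}$. Adding $i$ to a labeling multiplies its weight by at least $u_i$, so $Z\subseteq M$. Say that $i$ is *misread in* $A$ if $i\in A\triangle Z$.

Put $a=P_1(\varepsilon L\le1)$ and $b=P_0(\varepsilon L>1)$. Then $s=\varepsilon a+b$, so $a,b\le\kappa$. Given $X$, pixels are misread in $X$ independently, each with probability $a$ or $b$. By equation 6, any $n\ge2$ specified pixels are all misread in $X$ with probability at most

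$$C(b^2+\varepsilon ab+t^{4d-2}a^2)\,\kappa^{n-2}\le C\frac{s^2}{t^2}\,\kappa^{n-2}. \tag{8}$$

For a fixed $D\subseteq\Lambda$, a number $\lambda>0$ and an event $\mathcal A$, the change of variables $X\mapsto X\triangle D$ gives

$$P\big((X\triangle D,Y)\in\mathcal A,\ w(X\triangle D)\ge\lambda w(X)\big)\le\lambda^{-1}P\big((X,Y)\in\mathcal A\big). \tag{9}$$

Suppose $M$ is wrong at $o$, and let $D$ be the component of $X\triangle M$ containing $o$. Since $X$ and $M$ agree on $\Gamma(D)$,

$$w(X\triangle D)\,w(M\triangle D)=w(X)\,w(M).$$

Hence $w(X\triangle D)\ge w(X)$. There are three cases.

*One pixel.* Condition on $Y$ and on $X$ away from $o$. The event $D=\{o\}$ requires $X_o$ to take a specified value that is no more probable than the other value. So $P(D=\{o\})\le r_o$.

*At least three pixels.* Fix $D$, with $|D|=n\ge3$. Each of its pixels is misread in exactly one of $X$ and $X\triangle D$. One of these labelings therefore has at least $\lceil n/2\rceil\ge2$ misread pixels in $D$. By equations 8 and 9, this $D$ occurs with probability at most $C2^n(s^2/t^2)\kappa^{\lceil n/2\rceil-2}$. For small $c_0$, Fact B bounds the sum over all such $D$ by $Cs^2/t^2$.

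*Two pixels.* If both are misread in $X$, or both in $X\triangle D$, the same argument applies. Otherwise write $D=\{i,j\}$, with $j$ misread in $X$ and $i$ misread in $M$. Since $Z\subseteq M$, we have $i\in M\setminus Z$ and $i\notin X$. Both pixels are then misread in $X\cup\{i\}$. Also $w(M)\ge w(M\setminus\{i\})$, and $X$ and $M$ agree at all neighbors of $i$ except $j$.

If $j\in X\setminus M$, it follows that $w(X\cup\{i\})\ge w(X)$. Equations 8 and 9, with the flip at $i$, bound the probability by $Cs^2/t^2$. If $j\in M\setminus X$, it follows that $w(X\cup\{i\})\ge t^2w(X)$. Equation 9 then bounds the probability by

$$t^{-2}P(i\in X\setminus Z,\ j\in Z\setminus X)\le Ct^{-2}\varepsilon ab\le Cs^2/t^2.$$

Adding the cases gives $m_o\le r_o+Cs^2/t^2$. ∎

### 4.4. The Wrong Background Does Not Pay

With weak data the sum over $D$ in Lemma 1 diverges. The danger is that the mode reverses the background over a large region, fitting holes in that region to the noise. The next lemma controls this however weak the data are.

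Let $V$ be any finite set with connected complement. Write $E_V$ for expectation in the model with window $V$, defined as in section 2. Put

$$F_0(V)=\max_{A\subseteq V}t^{|\partial A|}L(A),\qquad F_1(V)=\max_{B\subseteq V}t^{|\partial B|}L(V\setminus B),\qquad R(V)=\frac{F_1(V)}{F_0(V)}.$$

The numbers $F_0$ and $F_1$ are the best weights with background 0 and background 1. Both are positive. For disjoint sets, $F_0(V\cup V')\ge F_0(V)F_0(V')$, and always $F_0\ge1$. For $B\subseteq H$, the identity $\partial(H\setminus B)=\partial H\triangle\partial B$ gives

$$|\partial(H\setminus B)|=|\partial B|+|\partial H|-2|\partial B\cap\partial H|. \tag{10}$$

**Lemma 2.** *If $t\le t_0$, then $E_V\sqrt{R(V)}\le1$ for every finite $V$ with connected complement.*

*Proof.* Put $I=1-E_0\sqrt L=\frac12E_0(\sqrt L-1)^2$. The following elementary inequalities hold for all $L\ge0$:

$$(1+L)\min(1,\log^2L)\le C(\sqrt L-1)^2,$$
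$$L^{3/2}\,\mathbf 1\{|\log L|\le1\}\le1+\tfrac32(L-1)+C(\sqrt L-1)^2.$$

Integrating them under $P_0$, and using $E_0\sqrt L\le1$, gives for $x\in\{0,1\}$ and $n\ge1$

$$P_x(|\log L|>1/n)\le CIn^2,\qquad E_x\big[\sqrt L;\ |\log L|\le1\big]\le1+CI. \tag{11}$$

Use induction on $|V|$, starting from $R(\emptyset)=1$. Choose $v\in V$ adjacent to the complement of $V$, and let $B=B(Y)$ attain $F_1(V)$.

First suppose $v\notin X\cup B$. Then $R(V)\le L_vR(V\setminus\{v\})$. Conditional on $v\notin X$ alone, the remaining pixels follow the model on $V\setminus\{v\}$, and $Y_v$ is independent of them with law $P_0$. This case therefore contributes at most

$$P(v\notin X)(1-I) \tag{12}$$

to $E_V\sqrt{R(V)}$.

Otherwise let $H$ be the fill of the component of $X\cup B$ containing $v$. Since the complement of $V$ is connected, $H\subseteq V$. Fix the value of $H$ and put

$$n=|H|,\qquad k=|\partial H|,\qquad S=\Gamma(H)\cap V,\qquad V'=V\setminus(H\cup S).$$

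The complement of $V'$ is connected, because $H\cup S$ is connected and contains $v$. Neither $X$ nor $B$ meets $S$, so

$$R(V)\le\frac{t^{|\partial(B\cap H)|}L(H\setminus B)}{F_0(H)}\;L(S)\,R(V'). \tag{13}$$

Conditional on $X\cap S=\emptyset$ alone, the labels and data on $H$, on $S$ and on $V'$ are independent, and those on $V'$ follow the model with that window. By induction, $\sqrt{L(S)R(V')}$ then has conditional mean at most 1. It remains to bound the first factor of equation 13 using only labels and data on $H$. Call $H$ *quiet* if $|\log L_i|\le1/n$ for all $i\in H$.

*Quiet $H$.* Here $B\cap H=\emptyset$, since otherwise deleting $B\cap H$ from $B$ would multiply its weight by at least $e^{-1}/t>1$. Hence the event $G_H$, that $H$ is the fill of the component of $X$ at $v$, occurs. This event is the intersection of $\{X\cap S=\emptyset\}$ with a condition on $X\cap H$.

The first factor of equation 13 is at most $L(H)$. By equation 11,

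$$E\big[\sqrt{L(H)};\ H\text{ quiet}\mid X\big]\le\min\big(2,(1+CI)^n\big)\le1+CIn.$$

Since $P(G_H)\le(2t)^k$, the contribution is at most

$$P(G_H)+CIn(2t)^k. \tag{14}$$

*Other $H$.* Let $j=|\partial H\cap\partial X|$. Every edge of $\partial H$ lies in $\partial X$ or in $\partial(B\cap H)$. Take $H\setminus B$ as a candidate for $F_0(H)$. Equation 10 then bounds the first factor of equation 13 by $t^{k-2j}$.

Given $X$, the probability that $H$ is not quiet is at most $CIn^3$, by equation 11. By equation 5 the contribution is at most

$$CIn^3\,E\,t^{k/2-j}\le CIn^3(3\sqrt t)^k. \tag{15}$$

Now add equation 12 to equations 14 and 15, summed over $H$. We have $\sum_HP(G_H)=P(v\in X)$, and $P(v\notin X)\ge1/2$ by Fact A. Fact B gives

$$E_V\sqrt{R(V)}\le1-\frac I2+CI\sum_{k\ge2d}k^6(C\sqrt t)^k.$$

This is at most 1 when $t_0$ is small. None of the constants depends on $V$ or on the channel. ∎

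### 4.5. Errors Are Confined to Pairs

Let $W$ be the ball of radius 2 about $o$ in the graph distance, and let $T=X\cup M$.

**Lemma 3.** *If $t\le t_0$, the probability that $T\cap W$ is not contained in an edge is at most $C\varepsilon^2$.*

*Proof.* I give one bound for small components and another for large ones. The first is

$$P(U\text{ is a union of components of }T)\le3^{|U|}t^{|\partial U|}. \tag{16}$$

There are $3^{|U|}$ choices of $A=X\cap U$ and $B=M\cap U$ with $A\cup B=U$. Fix one. The set $A$ must be a union of components of $X$, which has probability at most $t^{|\partial A|}$. Replacing $B$ by $A\cap B$ cannot improve $M$, so

$$L(B\setminus A)\ge t^{|\partial(A\cap B)|-|\partial B|}.$$

Given any $X$ with $X\cap U=A$, the left side has mean 1. Markov's inequality and the submodularity inequality $|\partial A|+|\partial B|-|\partial(A\cap B)|\ge|\partial U|$ prove equation 16.

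The second bound, for solid $U$, is

$$P(U\text{ is the fill of a component of }T)\le(2t^{1/4})^{|\partial U|}. \tag{17}$$

On this event $U\subseteq\Lambda$, neither $X$ nor $M$ meets $\Gamma(U)$, and $M\cap U$ attains $F_0(U)$. Put $k=|\partial U|$ and $j=|\partial U\cap\partial X|$. At least $k-j$ edges of $\partial U$ lie in $\partial(M\cap U)$. Taking $U\setminus M$ as a candidate for $F_1(U)$, equation 10 gives $R(U)\ge t^{2j-k}$. So the indicator of the event is at most

$$\mathbf 1\{X\cap\Gamma(U)=\emptyset\}\,R(U)^{1/4}\,t^{(k-2j)/4}.$$

Given $X\cap\Gamma(U)=\emptyset$, the data on $U$ follow the model with window $U$. The Cauchy–Schwarz inequality, Lemma 2 and equation 5 bound the expectation by $(3\sqrt t)^{k/2}$. This proves equation 17.

By equation 17 and Fact B, the probability that some component meeting $W$ has a fill with at least $16d$ boundary edges is at most $Ct^{4d}$. Outside that event, the union $U$ of the components meeting $W$ is one of boundedly many sets of bounded size. If $T\cap W$ is not contained in an edge, then $|\partial U|\ge4d$. Equation 16 finishes the proof. ∎

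### 4.6. The Extra Cost of a Pair

**Lemma 4.** *If $t\le t_0$, then*

$$m-r\le\frac d2\,\frac{s^2}{t^2}+Ct^{4d-1}.$$

*Proof.* Fix $o\in\Lambda$ and an optimal estimate. Let $\sigma=1$ if $X$ and $M$ differ at $o$, and $\sigma=-1$ otherwise. Then $m_o-r_o$ is the integral of $\sigma$ over the event that $M$ and the optimal estimate differ at $o$. That event depends only on $Y$.

Let $G$ be the event that $T\cap W\subseteq\{o,j\}$ for some neighbor $j$ of $o$. If $\sigma=1$ then $o\in T$. So by Lemma 3, the part of the integral outside $G$ is at most $C\varepsilon^2$.

Define the measure $\nu_o(dy)=P(X\cap W=\emptyset,\ Y\in dy)$. For $A\subseteq\{o,j\}$,

$$P(X\cap W=A,\ Y\in dy)=w(A)\,\nu_o(dy).$$

It follows that

$$m_o-r_o\le C\varepsilon^2+\int\Delta_+\,d\nu_o. \tag{18}$$

Here $\Delta_+=\max(\Delta,0)$, and $\Delta$ is the sum of $\pm w(A)$ over those $A$ for which $A\cup(M\cap W)$ lies in an edge at $o$. The sign is positive when $A$ and $M$ differ at $o$.

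Put $z_j=w(\{o,j\})=u_ou_j/t^2$. Split $\min(1,u)$ into the two parts

$$f(u)=\min(1,u)\,\mathbf 1\{u>t\},\qquad g(u)=u\,\mathbf 1\{u\le t\}.$$

The sum defining $\Delta$ is empty unless $M\cap W$ lies in an edge at $o$. When it does, $M\cap W$ maximizes $w$ among subsets of $\{o\}\cup\Gamma(\{o\})$. There are four cases.

1. $M\cap W=\{o\}$. Then $u_o\ge1$, so $\Delta=1-u_o+\sum_j(u_j-z_j)\le0$.

2. $M\cap W=\{j\}$. Then $u_j\ge\max(1,z_j)$, which forces $u_o\le t^2$. So $\Delta=u_o+z_j-1-u_j\le0$.

3. $M\cap W=\{o,j\}$. Then $z_j\ge\max(1,u_j)$, so $u_o\ge t^2$ and
$$\Delta=1+u_j-u_o-z_j\le\min(1,u_j).$$
Suppose $\Delta>0$. Then $u_j>u_o$, and $z_j\ge1$ gives $u_j>t$. If $u_o\le t$, it follows that $\Delta\le f(u_j)g(u_o)/t^2$. If $u_o>t$, then $u_j/t<z_j<1+u_j$. Hence $u_j<2t$ and $\Delta\le2tz_j$.

4. $M\cap W=\emptyset$. Then $u_o\le1$, every $z_j\le1$, and $\Delta\le u_o-1+\sum_jz_j$. If $u_o>t$, then every $u_j<t$, so $\Delta\le\sum_jf(u_o)g(u_j)/t^2$. If $u_o\le t$, then
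$$\Delta_+\le\Big(\sum_jz_j-1\Big)_++2t\sum_jz_j\le\sum_{j<k}\frac{u_ou_ju_k}{t^3}+2t\sum_jz_j.$$
The last step uses $0\le\prod_j(1-z_j)\le1-\sum_jz_j+\sum_{j<k}z_jz_k$.

Given $X\cap W=\emptyset$, the $u_i$ with $i\in W$ are independent and have mean at most $\varepsilon$. The terms $tz_j$ and $u_ou_ju_k/t^3$ therefore have integrals at most $t^{4d-1}$ and $t^{6d-3}$. Equation 18 becomes

$$m_o-r_o\le Ct^{4d-1}+\frac1{t^2}\sum_j\int\Big[f(u_o)g(u_j)\mathbf 1\{o,j\notin M\}+f(u_j)g(u_o)\mathbf 1\{o,j\in M\}\Big]d\nu_o.$$

Sum over $o$, and consider an edge $e=\{o,j\}$ inside $\Lambda$. Both $\nu_o$ and $\nu_j$ are bounded by the law of $Y$ conditional on $X$ missing $e\cup\Gamma(e)$. Under that law $Y_o$ and $Y_j$ are independent with law $P_0$. The two integrands belonging to $e$ add to at most $f(u_o)g(u_j)+f(u_j)g(u_o)$, whatever the tie rule. So $e$ contributes at most

$$\frac2{t^2}\,E_0f(\varepsilon L)\,E_0g(\varepsilon L)\le\frac{s^2}{2t^2},$$

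because the two expectations add to $s$. There are at most $d|\Lambda|$ such edges, and edges leaving $\Lambda$ contribute nothing. ∎

### 4.7. The Upper Bound

Since $t^2=\varepsilon^{1/d}$,

$$s^2/t^2=\kappa^{1/d}s^{2-1/d}. \tag{19}$$

Choose a sufficiently small constant $c_1\le c_0$. If $\kappa\le c_1$, then Lemma 1 and equations 7 and 19 give $m-r\le r^{2-1/d}$. This implies equation 3, because $d/2\ge1$.

If $\kappa>c_1$, then equation 7 gives $\varepsilon\le Cr$ and $s\le(1+C\varepsilon)r$. In particular $t\le Cr^{1/(2d)}$. For $t\le t_0$, Lemma 4 and equation 19 give

$$m-r\le\frac d2s^{2-1/d}+Ct\,\varepsilon^{2-1/d}\le\Big(\frac d2+Cr^{1/(2d)}\Big)r^{2-1/d}.$$

For $t>t_0$ we have $r\ge c$, and equation 3 follows from $m\le1$ by enlarging $C$. Together with section 4.1, this proves Theorem 1. ∎

The proof uses the constant background and the absence of an external field. The corresponding questions for free boundaries and for priors with a field are left open.

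## 5. Three or More Labels

With a third label the wrong background can pay. In the following model the true image is mostly 0, with a few specks of other labels. The specks slightly raise the frequency of a rare observation, but they are too faint to be located. The mode explains the excess by giving almost every pixel label 1.

*Proof of Theorem 2.* Delete each edge of $\mathbf Z^d$ independently with probability $qt$. Call a pixel *cut off* if it then lies in a finite component, and let $\gamma$ be the probability of this. By Fact B, $\gamma\to0$ as $t\to0$. Fix $t$ so that

$$\gamma\le\min(\eta/2,1/20),\qquad\beta:=\log(1/t)\ge2.$$

In the coupling of Fact A, every pixel with a nonzero label is cut off. The all-zero estimate therefore shows that $r\le\gamma$.

Put $h=t^{2d}/q$. Given all other labels, each pixel of $\Lambda$ has label 2 with probability at least $h$. Let $\ell\to\infty$ through the integers, put $\theta=\ell^{-7/4}$, and let $\Lambda$ be a cube of side $\ell^3$. The channel *marks* a pixel of label $x$ with probability $\theta g_x$ and otherwise leaves it blank, where

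$$g_0=1,\qquad g_1=1+h,\qquad g_x=2\quad(x\ge2).$$

Every labeling has positive posterior probability, so $r>0$.

*Good plates.* Since $(1+h)\log(1+h)>h$, there are constants $a<1+h$ and $b\in(0,1)$ with $a\log(1+h)-h=2b$. Tile $\Lambda$ by two-dimensional $\ell\times\ell$ *plates*, and put $\mu=\theta\ell^2=\ell^{1/4}$. A plate is *good* if no row has two marks and its number $N$ of marks satisfies $a\mu\le N\le1.2\mu$.

Each plate is good with probability $1-o(1)$, uniformly, for the following reasons.

- Some row has two marks with probability at most $\ell^3(2\theta)^2=o(1)$.
- The marks stochastically dominate independent marks of probability $\theta(1+h)$. So $N\ge a\mu$ with probability $1-o(1)$.
- By the ergodic theorem for the independent deletions, with probability $1-o(1)$ at most a tenth of the plate is cut off. Given any $X$ with at most a tenth of the plate nonzero, $N$ has mean and variance at most $1.1\mu$. So $N\le1.2\mu$ with probability $1-o(1)$.

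*Scores.* For a labeling $\xi$ of a plate, let $S(\xi)$ be its log likelihood minus that of the all-zero labeling. Write $S_x$ for the score of the constant label $x$. On a good plate,

$$S_x=N\log g_x-\mu(g_x-1)+o(\mu).$$

Since $1.2\log2<1$, for large $\ell$ we have $S_1\ge b\mu$ and $S_x\le0$ for every $x\ne1$. Changing the labels in one row changes the score by at most $\log2+2\theta\ell\le1$.

Suppose $\xi$ has $k$ broken edges inside a good plate. Then there is a label $x$ such that all but at most $k$ rows are constantly $x$. This is trivial if $k\ge\ell$. If $k<\ell$, some column is constant, and every row without a broken edge has that column's label.

Let $n(\xi)$ count the pixels of the plate not labeled 1. We obtain $S(\xi)\le S_x+k$ and $n(\xi)\le\ell^2\mathbf 1\{x\ne1\}+k\ell$. Since $\beta\ge2$ and $b\theta\ell\le1$,

$$S(\xi)-\beta k\le S_1-b\theta\,n(\xi). \tag{20}$$

On a bad plate, $S(\xi)-S_1\le N+2\mu$. So equation 20 holds there after adding $N+3\mu$ to its right side. Since $EN^2=O(\mu^2)$, the Cauchy–Schwarz inequality shows that the expected addition is $o(\mu)$ per plate.

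*The mode.* Sum these inequalities for $M$ over the plates. Broken edges not inside a plate only lower its weight. On the other hand, $M$ is at least as probable as the labeling equal to 1 on all of $\Lambda$, whose log weight is $\sum S_1-\beta|\partial\Lambda|$. Therefore

$$b\theta\,E|\{i\in\Lambda:M_i\ne1\}|\le\beta|\partial\Lambda|+o(\theta|\Lambda|)=o(\theta|\Lambda|),$$

where the last step uses $|\partial\Lambda|/|\Lambda|=2d/\ell^3=o(\theta)$. So $M$ has label 1 on an expected fraction $1-o(1)$ of the window. The true image has label 0 on an expected fraction at least $1-\gamma$. Hence $m\ge1-\gamma-o(1)\ge1-\eta$ for large $\ell$. ∎

This channel treats the labels unequally. Whether the relative error is bounded for channels symmetric under all permutations of the labels is left open.

## 6. One Dimension

On a line, an interval has two boundary edges however long it is. The data can make a run of some label nearly certain without making any particular pair of endpoints worth its prior cost.

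*Proof of Theorem 3.* Fix a large integer $K$ and let $\ell\to\infty$. Put

$$t=\frac1{K\ell},\qquad n=K^2\ell,\qquad\Lambda=\{1,\dots,n\}.$$

The channel outputs a blank with probability $1-K/\ell$, whatever the label. Otherwise it reports the true label with probability $2/(q+1)$ and each other label with probability $1/(q+1)$. All posterior probabilities are positive, so $r>0$.

Divide $\Lambda$ into blocks of length $\ell$, and give each block its most frequently reported label. By Fact A, a block contains a broken edge with probability at most $qt\ell=q/K$. The number of reports in a block converges to a Poisson variable of mean $K$. On a constant block, the vote is therefore correct with probability tending to 1 as first $\ell$ and then $K$ tend to infinity. So $r\le\eta$ for large $K$ and then large $\ell$.

The total number $N$ of reports has mean $K^3$. Any nonzero labeling has posterior probability at most $t^22^N$ times that of the zero labeling. As $\ell\to\infty$, the zero labeling is thus the unique mode with probability tending to 1.

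It remains to see how often 0 is correct. The transfer matrix of the prior has eigenvalues $1+(q-1)t$ and $1-t$. With $\lambda=(1-t)/(1+(q-1)t)\le e^{-t}$, it gives

$$P(X_i=0)=\frac{\big(1+(q-1)\lambda^i\big)\big(1+(q-1)\lambda^{n+1-i}\big)}{q\big(1+(q-1)\lambda^{n+1}\big)}.$$

Since $nt=K$, the average of this over $\Lambda$ is at most $1/q+O(1/K)$ for fixed $q$. Hence $m\ge1-1/q-O(1/K)-o(1)$. ∎

## 7. Conclusions

For a correctly specified nearest-neighbor ferromagnetic Potts model with no external field and a constant background, the force of Sher's objection depends on the dimension and the number of labels.

With two labels in two or more dimensions, the averaged relative error of the mode is bounded over all temperatures and channels. When the optimal cost $r$ is small it is at most $(d/2+o(1))r^{1-1/d}$. Sher's three-state example, occurring on pairs of adjacent pixels, attains this bound. Within this class no stronger lower bound is possible to leading order.

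With three or more labels, or on a line, there is no bound uniform in temperature and channel. The optimal estimate can be almost perfect while the mode is about as bad as a random guess on a line, or is wrong almost everywhere in higher dimensions.
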